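\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf A Necessary and Sufficient Condition for Linear Speedup\\
over Directed Time-Varying Networks in High-Dimensional\\
Zeroth-Order Nonconvex Optimization with Homogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which networks allow linear speedup in smooth stochastic nonconvex optimization when $n$ agents sample from one distribution and each makes one two-point function query per round. The network is any known schedule of directed, time-varying transmissions of at least $\log_2(2n)$ bits each. Protocols may share randomness and compress in any way. Let $K$ be the number of gradient steps that the linear-speedup accuracy calls for in $T$ rounds. Suppose that $K\to\infty$ and that the dimension satisfies $p\gg n\log(2n)+\log^2(nT)$. We prove that linear speedup in the expected gradient norm is attainable if and only if there are $\Omega(K)$ disjoint intervals of at least $T/K$ rounds, in each of which some $\Omega(n)$ agents can all learn $\Omega(p/n)$ bits from each other. The criterion is a max-flow condition and loses no logarithmic factor. The agents involved may change arbitrarily between intervals, and the network need not be connected. Sufficiency is shown by a network-coded sign method, and necessity holds against every protocol.
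\end{abstract}

\section{INTRODUCTION}

A zeroth-order query reveals one number about a $p$-dimensional gradient, so it is natural to divide the queries among many agents. The best outcome is \emph{linear speedup}: in $T$ rounds, $n$ agents match the guarantee of one agent that makes $nT$ queries. Whether this is possible depends on the links between the agents, which may be narrow, one-way and intermittent.

Much of the literature gives sufficient conditions. On a fixed connected undirected graph, \cite{Yi22} obtained the rate $\mathcal{O}(\sqrt{p/(nT)})$ for the squared gradient norm from two-point queries, once $T$ is large. Wang, Yi and Hong \cite{WYH} kept this rate under contractive compression and named directed graphs as a next step. Their assumption on data heterogeneity was revisited in \cite{WYHL}. For gradient methods on directed time-varying graphs, the usual hypothesis is strong connectivity over every window of a fixed length, with messages of unrestricted size \cite{NO,SGP}.

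Necessary conditions are harder to obtain. Lower bounds such as \cite{LD} place different parts of the objective at distant agents. This device is unavailable with homogeneous data, where the only reason to communicate is speed. The closest results for that case are due to Tyurin, for a parameter server \cite{Ty25} and for fixed graphs with symmetric bandwidths \cite{Ty26}. The latter expresses the optimal time of stochastic gradient methods through minimum cuts, up to a factor $\log^{14}(n+1)$. Its lower bound covers zero-respecting methods that choose the transmitted coordinates without looking at the data, and general protocols are left open there. For function values, Xia and Yuan \cite{XY} proved a single-machine lower bound of order $p\epsilon^{-4}$ in dimension at least of order $\epsilon^{-2}\log(1/\epsilon)$; see \cite{Zh} for bounded domains. These query bounds do not involve a network.

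This leads to the following question: \emph{exactly which directed, time-varying, bandwidth-limited networks admit a zeroth-order protocol with linear speedup?} We answer it for homogeneous data in high dimension.

{\bf Main Contributions:} We introduce an \emph{exchange condition} on the network (Definition~\ref{def:E}). The following results assume smooth samples with bounded gradient variance, a common data distribution, a known schedule and shared randomness.

(i) The exchange condition is sufficient for linear speedup when messages have at least $\log_2(2n)$ bits and $p$ is large compared with $n\log(2n)$ (Theorem~\ref{thm:suff}). The algorithm tolerates absences of any length and never transmits an iterate.

(ii) The condition is necessary for every protocol, and hence for every compressor, when the number of gradient steps is large and $p$ is large compared with $n+\log^2(nT)$ (Theorem~\ref{thm:nec}). The constants in the two directions are polynomially related and do not depend on $n$, $p$ or $T$. This gives an equivalence (Theorem~\ref{thm:iff}).

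(iii) Two tools are developed for the converse. The first is a smooth function with initial gap $\mathcal{O}(K)$ that hides $K$ random vectors one behind another in only $\mathcal{O}(\log K)$ blocks of coordinates (Lemma~\ref{lem:hard}). The second is a recurrence property of time-inhomogeneous Markov chains with spread-out transitions (Lemma~\ref{lem:markov}). It turns one-way information flow into mutual exchange without reversing any link.

{\bf Notations:} We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line. An interval is a set of consecutive rounds. The symbols $I(\cdot\,;\cdot)$, $\mathrm{KL}$ and $\mathrm{TV}$ stand for mutual information, relative entropy and total variation distance.

{\bf Organization:} Section~\ref{sec:form} sets up the model and the exchange condition. Section~\ref{sec:alg} gives the algorithm and the component lemmas. Section~\ref{sec:main} contains the theorems, and Section~\ref{sec:ex} applies them to two examples. All proofs are in the Appendix.

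\section{Problem Formulation}\label{sec:form}

A group of $n$ agents has $T$ rounds to find an approximate stationary point of
\[
f(x)=\E_{\xi}[F(x,\xi)],\qquad x\in\R^p .
\]
All agents draw independent samples from the same distribution.

\subsection{Communication Network and Compression}

A \emph{network} is a finite list of transmissions, fixed in advance and known to the agents. A transmission $e$ has a sender, a round $t\in[T]$, a set of receivers and a length of $c_e$ bits. The sender fills it with any string of that length, and the receivers read it at the start of round $t+1$. This covers point-to-point links as well as the broadcast to neighbors used in \cite{WYH}. Neither symmetry nor connectivity is assumed.

\begin{assumption}[Message length]\label{as:word}
Every transmission has $c_e\ge w\triangleq\lceil\log_2(2n)\rceil$.
\end{assumption}

The pair $(i,t)\in[n]\times[T+1]$ is called a \emph{turn}. The \emph{space-time graph} has one vertex for each turn and one for each transmission. It has arcs $(i,t)\to(i,t+1)$ of infinite capacity. For a transmission $e$ sent in turn $(i,t)$, it has an arc $(i,t)\to e$ of capacity $c_e$, and an arc $e\to(j,t+1)$ of infinite capacity for each receiver $j$.

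\subsection{Stochastic Zeroth-Order Oracle}

In each round an agent reads its messages and chooses a pair $x,x'\in\R^p$. It observes $F(x,\xi)$ and $F(x',\xi)$ for a fresh sample $\xi$, and then sends its transmissions. In round $T+1$ an agent designated by the protocol returns a point $\hat x$. Computation, memory and shared randomness are unrestricted.

\begin{assumption}[Smoothness and initial gap]\label{as:smooth}
For almost every $\xi$, $\nabla F(\cdot,\xi)$ is $\ell$-Lipschitz. Moreover, $f(0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
For all $x$, $\E\nabla F(x,\xi)=\nabla f(x)$ and $\E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.
\end{assumption}

The parameters $\ell,\Delta>0$ and $\sigma\ge0$ are known. The minimax error of a network is
\[
\mathcal R\triangleq\inf_{\text{protocols}}\ \sup_{F}\ \E\|\nabla f(\hat x)\|,
\]
where the supremum is over the instances satisfying Assumptions~\ref{as:smooth} and~\ref{as:var}. Let $\epsilon>0$ be the unique solution of
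\begin{equation}\label{eq:bench}
T=K\tau,\qquad\text{where}\quad K\triangleq\frac{\ell\Delta}{\epsilon^2},\quad \tau\triangleq\frac{p\rho}{n},\quad\rho\triangleq1+\frac{\sigma^2}{\epsilon^2}.
\end{equation}
Here $K$ counts gradient steps, and $\tau$ is the time in which all agents together collect the $p\rho$ samples for one step. Solving \eqref{eq:bench} gives
\[
\epsilon^2\asymp\sigma\sqrt{\frac{p\ell\Delta}{nT}}+\frac{p\ell\Delta}{nT},
\]
which is the guarantee of centralized zeroth-order SGD with $nT$ queries \cite{GL}. \emph{Linear speedup} means $\mathcal R=\mathcal{O}(\epsilon)$.

\subsection{The Exchange Condition}

\begin{definition}[Exchange condition]\label{def:E}
A set $S\subseteq[n]$ is a \emph{$\beta$-exchange set} on the interval $[t,t']$ if, for each $v\in S$, the space-time graph admits a flow that carries $\beta$ units from every turn $(u,t)$, $u\in S$, to the turn $(v,t')$.

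For $\phi\in(0,1]$, the network satisfies $\mathsf E(\phi)$ if $[1,T]$ contains at least $\phi K$ disjoint intervals, each of which has at least $\tau$ rounds and a $(\phi p/n)$-exchange set of at least $\phi n$ agents.
\end{definition}

\begin{remark}
The flows may be fractional, may pass through agents outside $S$, and need not be compatible for different $v$. A given set is therefore checked by $|S|$ separate max-flow computations.
\end{remark}

\section{Algorithm and Analysis}\label{sec:alg}

We first describe an algorithm for networks that satisfy $\mathsf E(\phi)$. We then state three lemmas for its analysis and five lemmas for the converse.

\subsection{Algorithm Description}

Suppose that Assumptions~\ref{as:word}--\ref{as:var} and $\mathsf E(\phi)$ hold, with $\phi K\ge2$ and $\phi p\ge2nw$. Put
\begin{equation}\label{eq:par}
\beta=w\Big\lfloor\frac{\phi p}{2nw}\Big\rfloor,\quad s=\Big\lceil\frac{\phi^2n}{12}\Big\rceil,\quad m=s\beta,\quad \mu=\frac{\epsilon}{2\ell(p+2)^{3/2}} .
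\end{equation}
Then $\phi^3p/48\le m\le p$. One step from a point $x$ uses $m$ fresh shared directions $\zeta_l\sim N(0,\mathbf I_p)$, fresh dithers $\nu_l\sim N(0,1)$, and $r=\lceil\rho\rceil$ samples for each direction:
\begin{equation}\label{eq:step}
q_l=\sign\Big(\frac1r\sum_{j=1}^{r}\frac{F(x+\mu\zeta_l,\xi_{lj})-F(x,\xi_{lj})}{\mu}+\epsilon\nu_l\Big),\qquad
x^+=x-\frac{\epsilon}{\ell m}\sum_{l=1}^m q_l\zeta_l .
\end{equation}
Sharing the directions so that only scalars travel goes back at least to \cite{ES}. Estimating a direction from such signs is standard in one-bit sensing \cite{PV}. The $m$ signs form a \emph{packet}, which we regard as an element of the field $\mathbb F_{2^m}$.

Two difficulties arise when the exchange set changes. The agents that hold the latest iterate may disappear, and those that return may have missed different packets. To handle the first, we grow a tree of iterates and always work on the deepest available node, in the spirit of the longest-chain rule of \cite{Nak}. To handle the second, we send one linear combination that is new to all lagging agents at once, as in coded retransmission \cite{ARQ}.

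The root of the tree carries the point $0$. Every other node carries a packet, which determines its point from that of its parent through \eqref{eq:step}. Let $W_i$ be the span of the linear forms in the packets whose values agent $i$ has been given as a member of an exchange set. Agent $i$ \emph{knows} a node if $W_i$ contains each packet on the path from the root to that node. Every node has a \emph{team} of agents that know it.

\begin{algorithm}[t]
\caption{Longest-Path Zeroth-Order Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: the intervals $I_1<\dots<I_M$ and exchange sets $S_1,\dots,S_M$ given by $\mathsf E(\phi)$.
\STATE \textbf{Initialize}: a tree consisting of the root, with team $[n]$.
\FOR{$k=1,\dots,\lfloor M/2\rfloor$}
\STATE \textbf{Selection}: Let $S=S_{2k}$. Take a deepest node $y$ whose team has at least $s$ members in $S$, and call $s$ of these members the senders. Let $S'$ be the set of members of $S$ that know $y$.
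\IF{$|S'|\ge|S|/2$}
\STATE \textbf{Extension}: During $I_{2k-1}$ each sender computes $\beta$ of the signs \eqref{eq:step} at the point of $y$. During $I_{2k}$ the packet is delivered to all of $S$. It defines a new child of $y$, with team $S'$.
\ELSE
\STATE \textbf{Repair}: Choose a linear form in the packets on the path to $y$ that lies outside $W_i$ for all $i\in S\setminus S'$. During $I_{2k}$ its value is delivered to all of $S$, each sender contributing $\beta$ of its $m$ bits.
\ENDIF
\ENDFOR
\STATE \textbf{Output}: A team member of a deepest node returns the point of a uniformly random proper ancestor of that node.
\end{algorithmic}
\end{algorithm}

The choices of nodes, senders and linear forms in Algorithm~\ref{alg} follow a fixed tie-breaking rule. The shape of the tree, the teams and the spaces $W_i$ then depend only on the sets $S_k$, so every agent can compute them.

\subsection{Component Lemmas for Sufficiency}

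The next three lemmas hold in the setting just described. They are proved in Appendix~\ref{app:suff}.

\begin{lemma}[Exchange]\label{lem:exch}
During $I_k$, all members of $S_k$ can simultaneously learn $\beta$ bits from each member of $S_k$.
\end{lemma}

\begin{lemma}[Depth]\label{lem:depth}
Algorithm~\ref{alg} can be carried out, and its final tree has depth $D\ge\phi^3K/36$.
\end{lemma}

\begin{lemma}[Descent]\label{lem:desc}
For every $x$, the step \eqref{eq:step} satisfies
\[
\E f(x^+)\le f(x)-\frac{\epsilon}{2\ell}\|\nabla f(x)\|+\frac{\epsilon^2}{\ell}\Big(3+\frac pm\Big).
\]
\end{lemma}

\subsection{Component Lemmas for Necessity}

We use a function whose hidden vectors, called \emph{keys}, must be found in order. The chain principle is that of \cite{CDHS,Arj}. Releasing the next hidden vector only near the current one, so that function values become linear measurements, appears in \cite{XY}, which also nests constructions to enlarge the initial gap. Forcing an agent to hold several consecutive hidden pieces appears in \cite{Ty25}. For directed networks we need long runs of keys that are all expensive to communicate, without a loss in smoothness or gap that grows with the run. The following lemma achieves this by reusing coordinates.

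Fix $H\ge0$ and disjoint blocks of coordinates, called \emph{registers}: one of level $0$ and two of each level $1,\dots,H$. Level $h$ has scale $\lambda_h=(3/2)^h$. Each key $\theta_k$ is a vector attached to one register. A point \emph{hits} $\theta_k$ if its component $z$ in that register, of level $h$, satisfies $\|z/\lambda_h-\theta_k\|<1/2$. By convention every point hits $\theta_0$.

\begin{lemma}[Hard function]\label{lem:hard}
There are an absolute constant $C_0\ge1$ and a function $\Phi$, depending on a sequence of $3\cdot2^H-2$ keys, with the following properties.

(a) For each $H_0\le H$, the sequence contains $2^{H-H_0}$ disjoint \emph{runs} of $3\cdot2^{H_0}-2$ consecutive keys of level at most $H_0$. The first run begins with $\theta_1$.

(b) If all keys have norm at most $2$, then $\nabla\Phi$ is $C_0$-Lipschitz, $\Phi(0)-\inf\Phi\le C_02^H$, and $\|\nabla\Phi(x)\|\ge1/16$ unless $x$ hits the last key.

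(c) If all keys other than $\theta_k$ have norm at most $2$, they determine maps $\varphi$ and $b$ such that $\Phi(x)=\varphi(x)-\langle b(x),\theta_k\rangle$ whenever $x$ does not hit $\theta_k$. Moreover, $b(x)=0$ unless $x$ hits $\theta_{k-1}$, and for all $x,x'\in\R^p$ and $\alpha,\alpha'\in\R$,
\begin{equation}\label{eq:two}
\|\alpha b(x)+\alpha'b(x')\|\le C\big(\|\alpha x+\alpha'x'\|+\lambda_H|\alpha+\alpha'|\big).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

Now fix $A\ge1$ and integers $1/\delta\ge2$ and $J\ge2$. Let $\gamma=32A\epsilon$ and $H_0=\lceil\log_2J\rceil$. Let $H$ be the largest integer with $C_0^2\gamma^22^H\le\ell\Delta$, and suppose that $H>H_0$. Registers of level at most $H_0$ get dimension $d$ and the others get dimension $d'$, where
\[
d=\Big\lfloor\frac{p}{4H_0+2}\Big\rfloor\ \ge\ d'=\Big\lfloor\frac p{4H}\Big\rfloor ,
\]
and we suppose that $d'\ge1$. The keys are independent, and a key of dimension $d_k$ has law $N(0,\mathbf I/d_k)$. For a standard Gaussian $\xi=(\xi',\xi'')\in\R^p\times\R$, set
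\begin{equation}\label{eq:inst}
F(x,\xi)=\frac{C_0\gamma^2}{\ell}\Big(\Phi(\tilde x)+\frac{\sigma}{\gamma\sqrt p}\big(\langle\xi',\tilde x\rangle+\lambda_H\xi''\big)\Big),\qquad \tilde x=\frac{\ell x}{C_0\gamma}.
\end{equation}
When all keys have norm at most $2$, this instance satisfies Assumptions~\ref{as:smooth} and~\ref{as:var}, and $\nabla f(x)=\gamma\nabla\Phi(\tilde x)$. From now on points are written in the variable $\tilde x$. A turn hits a key if one of its query points does. The output counts as a query in round $T+1$.

A set $U$ of turns is \emph{closed} if it contains, with each turn, all earlier turns of the same agent. Its \emph{inflow} is the total length of the transmissions that are sent outside $U$ and read by some turn in $U$. Let $N=n(T+1)$.

\begin{lemma}[Information across a cut]\label{lem:cut}
There is an absolute constant $c_0>0$ such that the following holds with $Q=c_0\rho d^2/(A^2p)$. Let $U$ be closed and $U_0\subseteq U$. Suppose that one of two cases applies:

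(i) $\theta_k$ has dimension $d$, the inflow of $U$ is at most $d/10$, and $|U_0|\le Q$;

(ii) the inflow of $U$ is zero and $U_0=\emptyset$.

Consider the event that all keys have norm at most $2$, no turn of $U\setminus U_0$ hits $\theta_{k-1}$, and some turn of $U$ hits $\theta_k$. For every protocol, its probability is at most $2Ne^{-d'/10}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cut}.\end{proof}

For an interval $I$, let $\cD_0$ be the set of its turns. Given $\cD_{j-1}$, let each agent that has a turn in $\cD_{j-1}$ supply at most $d/(10\delta n)$ units of flow at its first such turn. Let $\cD_j$ be the set of turns of $I$ that can then receive a flow of value $d/10$. Such a flow draws on at least $\delta n$ agents. We call $I$ \emph{deep} if $\cD_J\neq\emptyset$.

Put $L_0=J\lfloor Q/n\rfloor$. We call $I$ \emph{slow} if it has at most $L_0$ rounds, or if it has at most $L_0/\delta$ rounds and is not deep.

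\begin{lemma}[Slow intervals]\label{lem:slow}
Suppose that $Q\ge n$, $2^H\le T$, and $d'\ge C\log(nT)$ for a large enough absolute $C$. If $[1,T+1]$ can be partitioned into at most $2^{H-H_0}$ slow intervals, then $\mathcal R>A\epsilon$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cut}.\end{proof}

An accurate protocol therefore forces many deep intervals. In such an interval information passes through $J$ successive large groups, but different receivers hear different senders, and no link can be used backwards. The next lemma nevertheless produces one large set whose members all hear each other. Its proof uses entropy increments, a technique from the theory of random walks \cite{KV,BDKY}.

\begin{lemma}[Recurrence]\label{lem:markov}
There is an absolute integer $C_1$ with the following property. Let $\delta\le1/2$ and $J\ge\delta^{-C_1}$. Let $Y_0,\dots,Y_J$ be a time-inhomogeneous Markov chain on $[n]$ whose transition probabilities are all at most $1/(\delta n)$. Then there are times $a<a'$ and a set $S$ with $|S|\ge\delta^2n/12$ such that
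\[
\Pr[Y_a=v]>0\quad\text{and}\quad\Pr[Y_{a'}=u\mid Y_a=v]\ge\delta^{C_1}/n\qquad\text{for all }u,v\in S .
\]
\end{lemma}

\begin{lemma}[Deep intervals]\label{lem:deep}
Let $J=\delta^{-C_1}$. Every deep interval has a $d/(10J^2n)$-exchange set of at least $\delta^2n/12$ agents.
\end{lemma}
\begin{proof}Both lemmas are proved in Appendix~\ref{app:markov}.\end{proof}

\section{Main Results}\label{sec:main}

Throughout this section the data are homogeneous, the model is that of Section~\ref{sec:form}, and $\epsilon,K,\tau$ are given by \eqref{eq:bench}.

\begin{theorem}[Sufficiency]\label{thm:suff}
Suppose that Assumptions~\ref{as:word}--\ref{as:var} hold and that the network satisfies $\mathsf E(\phi)$, with $\phi K\ge2$ and $\phi p\ge2nw$. Then the output of Algorithm~\ref{alg} satisfies
\[
\E\|\nabla f(\hat x)\|\le174\,\phi^{-3}\epsilon .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:suff}.\end{proof}

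\begin{remark}
The zeroth-order structure is what makes a flow condition enough. An agent can spend all of its samples on about $p/n$ directions and summarize them in about $p/n$ bits. The network never has to add vectors. It only has to multicast, and multicast is governed by separate flows to the receivers \cite{ACLY}.
\end{remark}

No other mechanism gives linear speedup, as the next theorem shows.

\begin{theorem}[Necessity]\label{thm:nec}
There is an absolute constant $C_\star$ with the following property. Let $A\ge1$ and $\Lambda=(2A)^{C_\star}$, and suppose that
\[
K\ge\Lambda,\qquad p\ge\Lambda\big(n+\log^2(nT)\big).
\]
If $\mathcal R\le A\epsilon$, then the network satisfies $\mathsf E(1/\Lambda)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:nec}.\end{proof}

\begin{remark}
Theorem~\ref{thm:nec} does not use Assumption~\ref{as:word}, and it includes exact function values ($\sigma=0$). It remains true for every larger class of instances, such as the heterogeneous class of \cite{WYH}, and for guarantees on $\E\|\nabla f(\hat x)\|^2$. Theorem~\ref{thm:suff}, by contrast, needs homogeneous data, since $\mathsf E(\phi)$ allows some agents to be isolated forever.
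\end{remark}

\begin{theorem}[Characterization]\label{thm:iff}
Consider a sequence of networks satisfying Assumption~\ref{as:word}, with parameters such that
\[
K\to\infty\qquad\text{and}\qquad\frac{p}{n\log(2n)+\log^2(nT)}\to\infty .
\]
(a) $\mathcal R=\mathcal{O}(\epsilon)$ if and only if there is a fixed $\phi>0$ such that $\mathsf E(\phi)$ holds for all but finitely many of the networks.

(b) Suppose that each network repeats the same transmissions in every round. Then $\mathcal R=\mathcal{O}(\epsilon)$ if and only if there is a fixed $\phi\in(0,1]$ such that all but finitely many of the networks have a $(\phi p/n)$-exchange set of at least $\phi n$ agents on an interval of at most $\tau/\phi$ rounds.
\end{theorem}
\begin{proof}See Appendix~\ref{app:nec}.\end{proof}

\begin{remark}
When $\sigma\ge\epsilon$ we have $\tau\asymp\sqrt{p\sigma^2T/(n\ell\Delta)}$. Within its range, part (b) thus locates the onset of linear speedup on a fixed directed graph: this quantity must reach the order of the time in which a constant fraction of the agents can exchange $\Omega(p/n)$ bits each. Compared with the first-order result of \cite{Ty26}, Theorem~\ref{thm:iff} covers directed and time-varying links and all protocols, with no logarithmic gap. Unlike that result, it does not determine the speedup when the speedup is far below linear.
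\end{remark}

\section{Examples}\label{sec:ex}

\emph{Arbitrary participation.} In the regime of Theorem~\ref{thm:iff}, cut the horizon into intervals of $2\lceil\tau\rceil$ rounds. In each interval an arbitrary half of the agents is online. In its first round, each of them broadcasts $\lceil p/n\rceil$ bits to the others online. Then $\mathsf E(1/8)$ eventually holds, so linear speedup is attainable. This is so although agents may miss any number of steps and the whole network carries less than one bit per coordinate in an interval.

\emph{Degree and diameter do not decide.} Let $n=L^2\to\infty$, $T=p=n^2$ and $\ell=\Delta=\sigma=1$, so that $K\asymp L$ and $\tau\asymp p/L$. Arrange the agents in $L$ layers and $L$ columns. In every round each agent broadcasts $w$ bits to its own layer and to the next one.

Suppose first that the layers form a directed ring. Route $p/n$ units from each agent along its column to the layer of the receiver, and then to the receiver. Each agent forwards at most $p/L$ units. If the departures are spread evenly over $\lceil p/(Lw)\rceil$ rounds, the capacities are respected and the flow ends within $\mathcal{O}(L+p/L)=\mathcal{O}(\tau)$ rounds. Linear speedup is attainable.

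Suppose instead that only one agent of the last layer reaches the first layer. The graph is still strongly connected, with diameter $\mathcal{O}(L)$ and all in-degrees and out-degrees of order $L$. Given an exchange set as in Theorem~\ref{thm:iff}(b), take a receiver in its lowest layer. The flows from at least $\phi n-L$ members must pass through that one agent. Hence $(\phi n-L)\phi p/n\le w\tau/\phi=o(p)$, which fails for large $n$. No protocol attains linear speedup on this graph.

\section{Conclusions}

For homogeneous data and a known network, in the high-dimensional regime of Theorem~\ref{thm:iff}, linear speedup of two-point zeroth-order optimization is equivalent to the exchange condition. We have not optimized the exponents that relate $A$ and $\phi$. We leave open the corresponding criteria for heterogeneous data, for more agents than coordinates, and under the Polyak--{\L}ojasiewicz condition.

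\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Useful Lemmas}

\begin{lemma}[Linear multicast, \cite{KM,Ho}]\label{lem:nc}
Consider a finite acyclic network whose integer capacities count symbols of a field with more than $n$ elements. Some vertices hold source symbols, and there are at most $n$ receivers. Suppose that for each receiver separately there is a flow carrying all source symbols to it. Then a linear network code delivers all source symbols to all receivers simultaneously.
\end{lemma}

\begin{lemma}[Overlap]\label{lem:ov}
Let $\kappa\in(0,1]$. Among $\lceil2/\kappa\rceil$ subsets of $[n]$ of size at least $\kappa n$, some two share at least $\kappa^2n/3$ elements.
\end{lemma}
\begin{proof}
Let $M=\lceil2/\kappa\rceil$ and let $x$ be the largest size of a pairwise intersection. Inclusion--exclusion gives $n\ge2n-\binom M2x$, and $\binom M2\le3/\kappa^2$.
\end{proof}

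\begin{lemma}[Small balls]\label{lem:ball}
Let $\theta\in\R^d$ be Gaussian, with any mean and with covariance $\Sigma\preceq\mathbf I/d$ such that $\tr\Sigma\ge4/5$. Then $\Pr[\|\theta-z\|<1/2]\le e^{-0.18d}$ for every $z$.
\end{lemma}
\begin{proof}
Since $1+2t\ge3^t$ on $[0,1]$, we have $\E e^{-d\|\theta-z\|^2}\le\det(\mathbf I+2d\Sigma)^{-1/2}\le3^{-2d/5}$. Markov's inequality bounds the probability by $e^{d/4}3^{-2d/5}$.
\end{proof}

\subsection{Proof of Lemmas~\ref{lem:exch}--\ref{lem:desc} and Theorem~\ref{thm:suff}}\label{app:suff}

\emph{1) Proof of Lemma~\ref{lem:exch}.} Work over $\mathbb F_{2^w}$. A transmission holds $\lfloor c_e/w\rfloor\ge c_e/(2w)$ symbols. After division by $2w$, the flows of Definition~\ref{def:E} respect these capacities and carry at least $\beta/w$ symbols from each member. Apply Lemma~\ref{lem:nc} to the space-time graph, with the infinite capacities replaced by the total number of source symbols. The code can be run by the agents, because they remember their past and can compute any function of a transmission that they read. \qed

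\emph{2) Proof of Lemma~\ref{lem:depth}.} The root is always eligible, since $|S|\ge s$. In an extension each sender makes $\beta\lceil\rho\rceil\le p\rho/n=\tau$ queries, which fit into $I_{2k-1}$. In a repair, each $W_i$ with $i\in S\setminus S'$ meets the space of forms on the path to $y$ in a proper subspace. A vector space over a field with $2^m>n$ elements is not a union of $n$ proper subspaces, so the required form exists. The senders know $y$ and can evaluate it. Lemma~\ref{lem:exch} provides both kinds of delivery.

Let $E$ and $R$ be the numbers of extensions and repairs. A repair increases $\sum_i\dim W_i$ by at least $\phi n/2$, and this sum never exceeds $nE$. Thus $R\le2E/\phi$. Since $E+R=\lfloor M/2\rfloor\ge\phi K/3$, we get $E\ge\phi^2K/9$.

Consider two nodes of the same depth. If their teams shared $s$ agents, the earlier node would have been eligible when the later one was created. The later node would then be strictly deeper, which is a contradiction. So the teams at one depth have size at least $\phi n/2$ and pairwise intersections smaller than $\phi^2n/12$. By Lemma~\ref{lem:ov} there are at most $4/\phi$ nodes at each depth. Hence $D\ge\phi E/4\ge\phi^3K/36$. \qed

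\emph{3) Proof of Lemma~\ref{lem:desc}.} Fix $l$ and drop this index. Let $g=\nabla f(x)$ and $\hat g=r^{-1}\sum_j\nabla F(x,\xi_j)$, so that $\E\|\hat g-g\|\le\sigma/\sqrt\rho\le\epsilon$. For $\bar q=\sign(\langle\hat g,\zeta\rangle+\epsilon\nu)$, rotational invariance of $(\zeta,\nu)$ gives
\[
\E[\bar q\zeta\mid\hat g]=\sqrt{2/\pi}\;u,\qquad u=\hat g/\sqrt{\|\hat g\|^2+\epsilon^2}.
\]
Since $\|u\|\le1$ and $\langle\hat g,u\rangle\ge\|\hat g\|-\epsilon$, we have $\langle g,u\rangle\ge\|g\|-\epsilon-2\|\hat g-g\|$.

The averaged difference quotient in \eqref{eq:step} is within $\ell\mu\|\zeta\|^2/2$ of $\langle\hat g,\zeta\rangle$. The map $t\mapsto\E\sign(t+\epsilon\nu)$ is $(1/\epsilon)$-Lipschitz. Therefore $\|\E[(q-\bar q)\zeta]\|\le\ell\mu\E\|\zeta\|^3/(2\epsilon)\le1/4$, and
\[
\langle g,\E[q\zeta]\rangle\ge\sqrt{2/\pi}\,(\|g\|-3\epsilon)-\|g\|/4\ge\|g\|/2-3\epsilon .
\]
The vectors $q_l\zeta_l$ are independent, with second moment $p$ and a mean of norm at most $1$. Thus $\E\|m^{-1}\sum_lq_l\zeta_l\|^2\le1+p/m\le2p/m$. The claim follows from the $\ell$-smoothness of $f$. \qed

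\emph{4) Proof of Theorem~\ref{thm:suff}.} The path to the chosen deepest node does not depend on the samples or directions. Its points $x_0=0,x_1,\dots,x_D$ are therefore generated by \eqref{eq:step} with fresh randomness at each step. Summing Lemma~\ref{lem:desc} along the path and using Lemma~\ref{lem:depth} gives
\[
\frac1D\sum_{k=0}^{D-1}\E\|\nabla f(x_k)\|\le2\epsilon\Big(\frac KD+3+\frac pm\Big)\le2\epsilon\,(36+3+48)\,\phi^{-3}.
\]
The left side equals $\E\|\nabla f(\hat x)\|$. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

{\bf (i) Construction.} Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
\[
C_\Pi=1+2\sup\psi',\qquad R=4C_\Pi+6,\qquad\Pi(y)=\big(1-\psi(\|y\|/R)\big)y .
\]
Then $\|\Pi\|\le2R$, and its Jacobian satisfies $\|D\Pi\|\le C_\Pi$. For $\|\theta\|\le2$ and $r=\|y-\theta\|>0$,
\begin{equation}\label{eq:rad}
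\big\langle y-D\Pi(y)^\top\theta,\ (y-\theta)/r\big\rangle\ge r/2 .
\end{equation}
Indeed, the left side equals $r$ if $\|y\|\le R$. Otherwise $r\ge4(1+C_\Pi)$, and the left side is at least $r-2(1+C_\Pi)$.

We build triples $(g,\chi,M)$ with $0\le g\le M$ and $0\le\chi\le1$. The function $g$ is a reward, and $\chi$ signals completion. The empty triple is $\varnothing=(0,1,0)$ and has no keys. Take two triples $\mathsf C_i=(g_i,\chi_i,M_i)$, a register $z$ of scale $\lambda$ that neither of them uses, and a new key $\theta$. Write
\[
y=z/\lambda,\quad r=\|y-\theta\|,\quad o=\psi(8r),\quad\bar o=\psi(4r),\quad P=4R+\langle\Pi(y),\theta\rangle .
\]
We call $o$ and $1-o$ \emph{gates}. For $\|\theta\|\le2$ we have $0\le P\le8R$. Define $\mathsf C_1\triangleright\mathsf C_2=(g,\chi,M)$ by
\begin{equation}\label{eq:op}
\begin{gathered}
g=o\,g_1+(1-o)(M_1+g_2)+\lambda\big[1-\bar o\,(1-\chi_1)\big]P,\\
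\chi=(1-o)\chi_2,\qquad M=M_1+M_2+8R\lambda .
\end{gathered}
\end{equation}
Its keys are those of $\mathsf C_1$, then $\theta$, then those of $\mathsf C_2$. Completing $\mathsf C_1$ pulls $y$ toward $\theta$. Reaching $\theta$ banks the reward of $\mathsf C_1$ and frees its registers for $\mathsf C_2$.

Let $\mathsf G_0=\varnothing\triangleright\varnothing$, using the register of level $0$, and let
\[
\mathsf G_h=(\mathsf G_{h-1}\triangleright\mathsf G'_{h-1})\triangleright\varnothing .
\]
Here $\mathsf G'_{h-1}$ is a copy of $\mathsf G_{h-1}$ on the \emph{same} registers with new keys, and the two operations use the two registers of level $h$. Let $V(x)=\sum_z\|z\|^2/(2\lambda_z)$, where the sum is over the registers and $\lambda_z$ is the scale of $z$. Finally, let $\Phi=V-g$ for the reward $g$ of $\mathsf G_H$. The triple $\mathsf G_h$ has $3\cdot2^h-2$ keys, and the copies of $\mathsf G_{H_0}$ are the runs in (a).

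{\bf (ii) Gap and smoothness.} The bound $M^{(h)}$ of $\mathsf G_h$ satisfies $M^{(h)}=2M^{(h-1)}+16R\lambda_h$. Hence $M^{(h)}\le C2^h$ and $\Phi(0)-\inf\Phi\le C2^H$.

In an operation of level $h$, the function $\chi_1$ is a product of at most two gates of level at least $h-1$. The last term of $g$ in \eqref{eq:op} therefore has gradient at most $C$ and Hessian at most $C/\lambda_h$. Let $B_1$ and $B_2$ bound the gradients and Hessians of both $g_1$ and $g_2$. The first two terms of $g$ form a convex combination, so
\[
\|\nabla g\|\le B_1+C\frac{2^h}{\lambda_h},\qquad
\|\nabla^2g\|\le B_2+C\Big(\frac{B_1}{\lambda_h}+\frac{2^h}{\lambda_h^2}+\frac1{\lambda_h}\Big).
\]
The first inequality gives $B_1\le C(4/3)^h$ at level $h$. By the second, the Hessian bound grows by at most $C(8/9)^h$ at that level. These increments are summable, and $\|\nabla^2V\|\le1$. Thus $\|\nabla^2\Phi\|\le C$.

{\bf (iii) Gradient lower bound.} We prove by induction over the operations that each triple has the following property. At every $x$ with $\chi(x)<1$ there is a unit vector $e$, supported on the registers of the triple, such that
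\[
\partial_e(V-g)(x)\ge1/16,\qquad\partial_e\chi(x)\le0 .
\]
This is vacuous for $\varnothing$. For \eqref{eq:op} there are three cases.

If $r\le1/8$, then $o=\bar o=0$. With $z$ fixed, $g-g_2$ is constant and $\chi=\chi_2$. The direction supplied by $\mathsf C_2$ works.

If $r>1/4$ and $\chi_1(x)<1$, then $o=1$. Take the direction $e$ supplied by $\mathsf C_1$. Then $\partial_e\chi=0$ and
\[
\partial_e(V-g)=\partial_e(V-g_1)-\lambda\bar oP\,\partial_e\chi_1\ge1/16 .
\]

In the remaining case, $r>1/8$ and either $r\le1/4$ or $\chi_1(x)=1$. The bracket in \eqref{eq:op} then takes its maximal value $1$, so its gradient vanishes. Take $e=(y-\theta)/r$ in the register $z$. We have $\partial_eo\ge0$, and hence $\partial_e\chi\le0$. By \eqref{eq:rad},
\[
\partial_e(V-g)=\langle y-D\Pi(y)^\top\theta,e\rangle+(M_1+g_2-g_1)\,\partial_eo\ge r/2\ge1/16 .
\]

For every nonempty triple, $\chi$ contains the factor $1-o$ of its last key. Thus $\chi(x)=0$ unless $x$ hits that key, and (b) follows.

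{\bf (iv) Dependence on one key.} Let $\theta_k$ be attached to a register $z$ of level $h$. At points that do not hit $\theta_k$, its functions $o$ and $\bar o$ equal $1$. Replace them by $1$ throughout the formula for $\Phi$. The key then occurs only in its own $P$, and the formula becomes $\varphi-\langle b,\theta_k\rangle$ with
\[
b=\lambda_h\Pi(z/\lambda_h)\cdot\chi_1\cdot\prod(\text{one gate from each enclosing operation}).
\]
If the left operand in the operation of $\theta_k$ is nonempty, then $\chi_1$ contains the factor $1-o$ of $\theta_{k-1}$. If it is empty and $k\ge2$, then $\theta_k$ is the first key of the right operand in the operation of $\theta_{k-1}$, which contributes the same factor. So $b(x)=0$ unless $x$ hits $\theta_{k-1}$.

It remains to prove \eqref{eq:two}. Write $v=\alpha x+\alpha'x'$ and $t=\alpha+\alpha'$. The map $b$ is a product of $\lambda_h\Pi(z/\lambda_h)$ and gates. Each such factor $\kappa$ depends on one register and is constant outside the ball of radius $R_0=2R\lambda_H$ in that register. We claim that, if $\kappa$ is $L_\kappa$-Lipschitz,
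\begin{equation}\label{eq:fac}
|\alpha'|\,\|\kappa(x')-\kappa(x)\|\le L_\kappa\big(\|v\|+3R_0|t|\big).
\end{equation}
If the component of $x$ lies in the ball, this follows from $\alpha'(x'-x)=v-tx$, read in that register. If the component of $x'$ lies in the ball, use $\alpha(x-x')=v-tx'$ together with $|\alpha'|\le|\alpha|+|t|$ and $\|\kappa(x')-\kappa(x)\|\le2L_\kappa R_0$. Otherwise the left side of \eqref{eq:fac} is zero.

The first factor of $b$ is $C$-Lipschitz and bounded by $C\lambda_h$. A gate of level $j$ lies in $[0,1]$ and is $(C/\lambda_j)$-Lipschitz. All gates in $b$ have level at least $h-1$, and there are at most four of each level. Changing one factor at a time and using $\sum_{j\ge h-1}\lambda_h/\lambda_j\le C$, we obtain
\[
|\alpha'|\,\|b(x')-b(x)\|\le C(\|v\|+\lambda_H|t|).
\]
Since $\alpha b(x)+\alpha'b(x')=t\,b(x)+\alpha'(b(x')-b(x))$, this proves \eqref{eq:two}. \qed

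\subsection{Proof of Lemmas~\ref{lem:cut} and~\ref{lem:slow}}\label{app:cut}

\emph{1) Proof of Lemma~\ref{lem:cut}.} Condition on the random coins of the protocol and on the other keys, which we may assume to have norm at most $2$. Take $\varphi$ and $b$ from Lemma~\ref{lem:hard}(c).

For each possible content $\mathsf m$ of the transmissions entering $U$, define a surrogate run of the turns in $U$. The entering transmissions are read from $\mathsf m$. The function $\Phi$ in \eqref{eq:inst} is replaced by $\varphi-\langle b,\theta_k\rangle$ for turns in $U_0$, and by $\varphi$ for the other turns. The noise variables are those of the real run. The surrogate is well defined because $U$ is closed.

Suppose that the event of the lemma occurs. Let $\mathsf m$ be the true content, and consider the first round in which a turn of $U$ hits $\theta_k$. By Lemma~\ref{lem:hard}(c), all earlier answers in $U$ agree with the surrogate ones. The surrogate run for $\mathsf m$ therefore makes the same hitting query. It suffices to bound the probability of a hit in each surrogate run and to sum over $\mathsf m$.

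Fix $\mathsf m$ and consider case (i). Only the turns in $U_0$ observe anything that depends on $\theta_k$. Let such a turn query $(x,x')$. After the known terms and the common scale are removed, the combination of its two answers with coefficients $(\alpha,\alpha')$ is $-\langle a,\theta_k\rangle$ plus Gaussian noise of variance $v$, where
\[
a=\alpha b(x)+\alpha'b(x'),\qquad v=\frac{\sigma^2}{\gamma^2p}\big(\|\alpha x+\alpha'x'\|^2+\lambda_H^2(\alpha+\alpha')^2\big).
\]
By \eqref{eq:two}, $\sigma^2\|a\|^2\le C\gamma^2pv$. Diagonalizing the $2\times2$ noise covariance turns the query into two such measurements with independent noises.

The conditional law of $\theta_k$ thus stays Gaussian, with covariance $\Sigma\preceq\mathbf I/d$. One measurement lowers $\tr\Sigma$ by
\[
\frac{\|\Sigma a\|^2}{a^\top\Sigma a+v}\le\frac1d\cdot\frac{a^\top\Sigma a}{a^\top\Sigma a+v}\le\frac1d\min\Big\{1,\frac{C\gamma^2p}{d\sigma^2}\Big\}\le\frac{CA^2p}{\rho d^2}.
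\]
Here the minimum is $1$ if $\sigma=0$, and there is no update if the denominator vanishes. The trace starts at $1$, and there are at most $2Q$ measurements. So $\tr\Sigma\ge4/5$ throughout if $c_0$ is small.

By Lemma~\ref{lem:ball}, each of the at most $2N$ query points hits $\theta_k$ with probability at most $e^{-0.18d}$. There are at most $2^{d/10}$ contents $\mathsf m$, and $2^{d/10}e^{-0.18d}\le e^{-d/10}\le e^{-d'/10}$. This proves case (i). In case (ii) there is one surrogate run and no measurement, so Lemma~\ref{lem:ball} applies to the prior law of $\theta_k$. \qed

\emph{2) Proof of Lemma~\ref{lem:slow}.} We assign to every key $\theta_k$ a deterministic set $X_k$ of turns, and show that with high probability no turn of $X_k$ hits $\theta_k$. We start from $X_0=\emptyset$ and arrange the following property:

$(*)$ each $v\in X_k$ lies in a closed set $U$ to which Lemma~\ref{lem:cut} applies with $U_0=U\setminus X_{k-1}$.

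Match the slow intervals, in order, with the first runs of keys. Let $I$ be one of the intervals and let $X^-$ be the set of all turns before $I$. Number the keys of its run $1,2,\dots$, and give the preceding key the number $0$. By induction the set assigned to key $0$ is $X^-$. The run has at least $2J-1$ keys, all of dimension $d$.

Suppose first that $I$ is not deep and has at most $L_0/\delta$ rounds. Split it into at most $J$ consecutive slots of at most $\lfloor Q/n\rfloor/\delta$ rounds. For a turn $v$ of $I$, let $s(v)$ be its slot, and let $j(v)\in[J]$ be the least $j$ with $v\notin\cD_j$. Define
\[
X_k=X^-\cup\{v\text{ in }I:\ j(v)+s(v)\le k+1\},\qquad0\le k\le2J-1 .
\]
For $v\in X^-$, property $(*)$ holds with $U=X^-$. Now let $v\in X_k$ be a turn of $I$, and put $j=j(v)$.

Since $v\notin\cD_j$, the flow problem defining $\cD_j$ has a cut of capacity less than $d/10$ with $v$ on its sink side. Let $U'$ be the set of turns of $I$ on that side. No arc of infinite capacity enters the sink side. Hence $X^-\cup U'$ is closed and has inflow less than $d/10$. An agent with a turn in $U'\cap\cD_{j-1}$ has its first turn of $\cD_{j-1}$ in $U'$, and so contributes $d/(10\delta n)$ to the cut. There are therefore fewer than $\delta n$ such agents. The same cut shows that no turn of $U'$ lies in $\cD_j$, so $j(u)\le j$ for all $u\in U'$.

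Let $U$ consist of $X^-$ and the turns $u\in U'$ with $s(u)\le k+1-j$. This set is closed, contains $v$, and has inflow less than $d/10$. A turn $u\in U\setminus X_{k-1}$ has $j(u)+s(u)\ge k+1$. This forces $j(u)=j$ and $s(u)=k+1-j$. So $u$ belongs to $\cD_{j-1}$ and to one fixed slot, and
\[
|U\setminus X_{k-1}|\le\delta n\cdot\lfloor Q/n\rfloor/\delta\le Q .
\]
This proves $(*)$.

If instead $I$ has at most $L_0$ rounds, split it into at most $J$ slots of at most $\lfloor Q/n\rfloor$ rounds. Let $X_k$ consist of $X^-$ and the turns in the first $k$ slots, and take $U=X_k$. The inflow is zero and $|U\setminus X_{k-1}|\le Q$.

In both cases $X_{2J-1}$ consists of all turns up to the end of $I$. Assign this same set to all later keys until the next matched run begins. For these keys, $(*)$ holds by case (ii) of Lemma~\ref{lem:cut}. This completes the induction, and the set assigned to the last key contains every turn.

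There are at most $3T$ keys, and each has norm above $2$ with probability at most $e^{-d'/2}$. Suppose that all norms are at most $2$ and that some turn $v\in X_k$ hits $\theta_k$. For the least such $k$, the event of Lemma~\ref{lem:cut} occurs for the set $U$ given by $(*)$. The total probability of these failures is at most
\[
3T\big(e^{-d'/2}+2N^2e^{-d'/10}\big)\le1/4 .
\]
So for every protocol there are fixed keys of norm at most $2$ for which the output misses the last key with probability at least $3/4$. By Lemma~\ref{lem:hard}(b), $\E\|\nabla f(\hat x)\|\ge\frac34\cdot\frac\gamma{16}=\frac32A\epsilon$ on that instance. \qed

\subsection{Proof of Lemmas~\ref{lem:markov} and~\ref{lem:deep}}\label{app:markov}

\emph{1) Proof of Lemma~\ref{lem:markov}.} We condition only on states of positive probability. Let $\pi_t$ be the law of $Y_t$. All multi-step forward transition probabilities, and all entries of $\pi_t$ for $t\ge1$, are at most $1/(\delta n)$. For $t<t'$, the entropy of $Y_{t'}$ is at most $\ln n$, and its conditional entropy given $Y_t$ is at least $\ln(\delta n)$. Hence
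\begin{equation}\label{eq:mi}
I(Y_t;Y_{t'})\le\ln(1/\delta).
\end{equation}
Put
\[
M=\Big\lceil\frac4\delta\Big\rceil,\quad\eta=\frac1{8M^2},\quad\zeta=\frac{\delta^2\eta^2}8,\quad W=\Big\lceil\frac{\ln(1/\delta)}{\eta\zeta^2}\Big\rceil,\quad t_i=i(W+2).
\]
Choose $C_1$ so that $t_M\le\delta^{-C_1}$ and $16\eta\zeta^2\ge\delta^{C_1}$ for all $\delta\le1/2$. Write $\mu^{t'}_{t,u}$ for the law of $Y_{t'}$ given $Y_t=u$, whether $t'$ is earlier or later than $t$.

{\bf (i) Large sets of states with similar pasts and futures.} Fix $i\in[M]$. For $t_{i-1}+2\le t\le t_i-1$, the Markov property gives
\begin{align*}
\E\,\mathrm{KL}\big(\mu^{t_{i-1}}_{t-1,Y_{t-1}}\,\big\|\,\mu^{t_{i-1}}_{t,Y_t}\big)&=I(Y_{t-1};Y_{t_{i-1}})-I(Y_t;Y_{t_{i-1}}),\\
\E\,\mathrm{KL}\big(\mu^{t_i}_{t,Y_t}\,\big\|\,\mu^{t_i}_{t-1,Y_{t-1}}\big)&=I(Y_t;Y_{t_i})-I(Y_{t-1};Y_{t_i}).
\end{align*}
Both right sides telescope over these $W$ values of $t$. By \eqref{eq:mi}, there is a value $t=a_i$ at which their sum is at most $2\ln(1/\delta)/W\le2\eta\zeta^2$.

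Let $Z_i$ be the set of states $u$ with $\pi_{a_i}(u)\ge\eta/n$ and
\[
\mathrm{TV}\big(\mu^{t'}_{a_i,u},\ \mu^{t'}_{a_i-1,Y_{a_i-1}}\big)\le\zeta\qquad\text{for }t'\in\{t_{i-1},t_i\}.
\]
This random set is determined by $Y_{a_i-1}$. Pinsker's and Markov's inequalities give $\Pr[Y_{a_i}\notin Z_i]\le2\eta$. Whenever $|Z_i|<\delta n/2$, the conditional probability of $Y_{a_i}\notin Z_i$ given $Y_{a_i-1}$ exceeds $1/2$. Hence $\Pr[|Z_i|<\delta n/2]\le4\eta$.

{\bf (ii) Overlap along the path.} Fix $i<i'$, and write $a=a_i$, $t=t_i$, $a'=a_{i'}$, so that $a<t<a'$. Put
\[
\alpha_v=\mu^t_{a,v},\qquad\beta_u=\mu^t_{a',u},\qquad\omega(v,u)=\sum_y\min\{\alpha_v(y),\beta_u(y)\}=1-\mathrm{TV}(\alpha_v,\beta_u).
\]
By Bayes' rule,
\begin{equation}\label{eq:bayes}
\Pr[Y_t=y,\ Y_{a'}=u\mid Y_a=v]=\frac{\alpha_v(y)\,\beta_u(y)\,\pi_{a'}(u)}{\pi_t(y)} .
\end{equation}
The left side is at most $\alpha_v(y)/(\delta n)$. If $\pi_t(y)\ge\eta/n$, the right side is at most $\beta_u(y)/(\delta^2\eta n)$. For such $y$, \eqref{eq:bayes} is therefore at most $\min\{\alpha_v(y),\beta_u(y)\}/(\delta^2\eta n)$. The other states $y$ have total probability at most $\eta$. Summing over $y$ and over the at most $n$ states $u$ with $\omega(v,u)<8\zeta$, and averaging over $v$, we get
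\[
\Pr\big[\omega(Y_a,Y_{a'})<8\zeta\big]\le\eta+\frac{8\zeta}{\delta^2\eta}=2\eta .
\]
Summing \eqref{eq:bayes} over all $y$ and applying the Cauchy--Schwarz inequality also gives
\begin{equation}\label{eq:cs}
\Pr[Y_{a'}=u\mid Y_a=v]\ge\pi_{a'}(u)\,\omega(v,u)^2 .
\end{equation}

{\bf (iii) Conclusion.} The bad events in (i) and (ii) have total probability at most $6M\eta+M^2\eta<1$. Fix a path that avoids them all. Each $Z_i$ then contains $Y_{a_i}$ and has at least $\delta n/2$ elements. By Lemma~\ref{lem:ov}, there are $i<i'$ such that $S=Z_i\cap Z_{i'}$ has at least $\delta^2n/12$ elements.

Let $u,v\in S$, and use the notation of (ii). Since $v$ and $Y_a$ lie in $Z_i$, we have $\mathrm{TV}(\alpha_v,\alpha_{Y_a})\le2\zeta$. Since $u$ and $Y_{a'}$ lie in $Z_{i'}$, their conditional laws at time $t_{i'-1}$ are within $2\zeta$. Applying the backward kernel of the chain from $t_{i'-1}$ to $t_i$ does not increase this distance, so $\mathrm{TV}(\beta_u,\beta_{Y_{a'}})\le2\zeta$. Thus $\omega(v,u)\ge8\zeta-4\zeta$. By \eqref{eq:cs}, $\Pr[Y_{a'}=u\mid Y_a=v]\ge16\eta\zeta^2/n\ge\delta^{C_1}/n$. \qed

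\emph{2) Proof of Lemma~\ref{lem:deep}.} For an agent $v$ with a turn in $\cD_j$, let $v^{j}$ be its first such turn. For $j\ge1$, fix a flow $\mathsf F_{j,v}$ of value $d/10$ into $v^j$, as in the definition of $\cD_j$. Let $P_j(v,u)$ be the share of this flow that is supplied at $u^{j-1}$. Then $P_j(v,u)\le1/(\delta n)$.

Let $Y_0$ be an agent with a turn in $\cD_J$, and draw $Y_{t+1}$ from $P_{J-t}(Y_t,\cdot)$. Take $a$, $a'$ and $S$ from Lemma~\ref{lem:markov}. For $v\in S$, consider the flow
\[
\frac1J\sum_{t=a}^{a'-1}\ \sum_y\Pr[Y_t=y\mid Y_a=v]\;\mathsf F_{J-t,y}.
\]
Each inner sum is a convex combination of flows that respect the capacities, so the total respects them too. The demands of the term $t+1$ cancel the supplies of the term $t$. What remains is a flow into $v^{J-a}$ in which each $u\in S$ supplies
\[
\frac d{10J}\Pr[Y_{a'}=u\mid Y_a=v]\ge\frac d{10J^2n}
\]
at the turn $u^{J-a'}$. Decompose it into paths and discard the excess. Extend the paths along the arcs $(i,t)\to(i,t+1)$ so that they begin in the first round of the interval and end in its last round. This is the flow required by Definition~\ref{def:E}. \qed

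\subsection{Proof of Theorems~\ref{thm:nec} and~\ref{thm:iff}}\label{app:nec}

\emph{1) Proof of Theorem~\ref{thm:nec}.} Let $1/\delta=\lceil(2A)^{C_2}\rceil$, with an absolute constant $C_2$ chosen below, and let $J=\delta^{-C_1}$. Then $H_0\le C\log(1/\delta)$. We choose $C_\star$ large after $C_2$.

The definition of $H$ gives $cK/A^2\le2^H\le K$, and $K\le T$ because $\tau\ge1$. The hypothesis on $K$ gives $H>H_0$. The hypothesis on $p$ gives $d'\ge C\log(nT)$, $d\ge cp/H_0$ and $Q\ge n$. Thus Lemma~\ref{lem:slow} applies, and
\begin{equation}\label{eq:fin}
2^{H-H_0}\ge\frac{cK}{A^2J},\qquad L\triangleq\frac{L_0}\delta\ge\frac{cJ\tau}{\delta A^2H_0^2}.
\end{equation}
Choose $C_2$ so that $\delta A^4\log^2(1/\delta)$ is below a small absolute constant for all $A\ge1$. Since $T=K\tau$, \eqref{eq:fin} then yields $L\ge\tau$ and $T/L\le2^{H-H_0}/2$.

Cut $[1,T+1]$ into $\lfloor T/L\rfloor$ blocks of $L$ rounds and a remainder of at most $L$ rounds. Let $G$ be the number of deep blocks. A block that is not deep is slow. Each deep block, and also the remainder, splits into at most $1/\delta$ intervals of at most $L_0$ rounds, and these are slow. Since $\mathcal R\le A\epsilon$, Lemma~\ref{lem:slow} forces
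\[
\frac TL+\frac{G+1}\delta>2^{H-H_0},\qquad\text{and hence}\qquad G+1\ge\frac{c\,\delta K}{A^2J}.
\]
As $K\ge\Lambda$, this gives $G\ge K/\Lambda$ for large $C_\star$. By Lemma~\ref{lem:deep}, each deep block has an exchange set of at least $\delta^2n/12\ge n/\Lambda$ agents, with $d/(10J^2n)\ge p/(\Lambda n)$ units per agent. Each block has at least $\tau$ rounds, so $\mathsf E(1/\Lambda)$ holds. \qed

\emph{2) Proof of Theorem~\ref{thm:iff}.} For fixed $\phi$ and $A$, the size conditions of Theorems~\ref{thm:suff} and~\ref{thm:nec} hold eventually. This proves (a).

For (b), one of the intervals in $\mathsf E(\phi)$ has at most $T/(\phi K)=\tau/\phi$ rounds. Conversely, an exchange interval of at most $\tau/\phi$ rounds can be lengthened to $\lceil\tau/\phi\rceil\le2\tau/\phi$ rounds. By time invariance it can then be repeated at least $\lfloor\phi K/2\rfloor$ times, which eventually gives $\mathsf E(\phi/4)$. Now apply (a). \qed

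\begin{thebibliography}{99}\small
\bibitem{Yi22} X. Yi, S. Zhang, T. Yang, and K. H. Johansson, ``Zeroth-order algorithms for stochastic distributed nonconvex optimization,'' \emph{Automatica}, 2022.
\bibitem{WYH} H. Wang, X. Yi, and Y. Hong, ``Compressed zeroth-order algorithm for stochastic distributed nonconvex optimization,'' arXiv:2503.23426, 2025.
\bibitem{WYHL} H. Wang, X. Yi, Y. Hong, and M. Liwang, ``Heterogeneous distributed zeroth-order nonconvex optimization with communication compression,'' arXiv:2602.08659, 2026.
\bibitem{NO} A. Nedi\'c and A. Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, 2015.
\bibitem{SGP} M. Assran, N. Loizou, N. Ballas, and M. Rabbat, ``Stochastic gradient push for distributed deep learning,'' in \emph{ICML}, 2019.
\bibitem{LD} Y. Lu and C. De Sa, ``Optimal complexity in decentralized training,'' in \emph{ICML}, 2021.
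\bibitem{Ty25} A. Tyurin, ``Proving the limited scalability of centralized distributed optimization via a new lower bound construction,'' arXiv:2506.23836, 2025.
\bibitem{Ty26} A. Tyurin, ``Optimality in decentralized optimization under bandwidth constraints,'' arXiv:2603.20735, 2026.
\bibitem{XY} Y. Xia and X.-T. Yuan, ``On global joint lower bounds in zeroth-order nonconvex optimization,'' arXiv:2610.19652, 2026.
\bibitem{Zh} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, ``Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls,'' arXiv:2610.00275, 2026.
\bibitem{GL} S. Ghadimi and G. Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, 2013.
\bibitem{ES} T. Salimans, J. Ho, X. Chen, S. Sidor, and I. Sutskever, ``Evolution strategies as a scalable alternative to reinforcement learning,'' arXiv:1703.03864, 2017.
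\bibitem{PV} Y. Plan and R. Vershynin, ``Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach,'' \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{Nak} S. Nakamoto, ``Bitcoin: A peer-to-peer electronic cash system,'' 2008.
\bibitem{ARQ} J. K. Sundararajan, D. Shah, and M. M\'edard, ``ARQ for network coding,'' in \emph{IEEE ISIT}, 2008.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\bibitem{Arj} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, 2023.
\bibitem{KV} V. A. Kaimanovich and A. M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, 1983.
\bibitem{BDKY} I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, ``Disorder, entropy and harmonic functions,'' \emph{Ann. Probab.}, 2015.
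\bibitem{ACLY} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, 2000.
\bibitem{KM} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, 2003.
\bibitem{Ho} T. Ho, M. M\'edard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\end{thebibliography}

\end{document}
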